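# Entropy Limits for the History-Conditional Causal Excursion Odds Ratio in Long Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Qian (2025) gave root-$n$ estimators of the causal excursion odds ratio in a micro-randomized trial with $n$ participants and a fixed number $T$ of decision points. We determine how much precision can be gained as $T$ grows, for a constant effect conditional on the full history. We assume that covariates are exogenous and finitely valued, and that the effect and the baseline log odds lie in compact intervals.

Risk differences and relative risks can be estimated with mean squared error $O\{1/(nT)\}$ without a baseline model. For the odds ratio, with an otherwise unrestricted baseline and a constant randomization probability, the minimax mean squared error is $\{V+o(1)\}/(n\log n)$ once $T$ exceeds a multiple of $\log n$. The constant $V$ is the largest value of Woolf's variance times the entropy of the data from one decision point. No design that moves participants through the trial in step improves this order, even if it pools their data.

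When the baseline's dependence on the past fades geometrically, we find the minimax risk up to a factor $(nT)^{o(1)}$. Its exponent is governed by Rényi entropies and depends on the randomization probability. If both parameter intervals contain zero, equal randomization has the worst exponent among constant designs, and rare treatment approaches the best exponent over all in-step designs.

## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant many times. The hope is that a long trial can make up for a small number of participants. For effects conditional on the full history, this hope is justified on the risk difference and relative risk scales. The known randomization probabilities give martingale estimating functions that need no correct outcome model (Robins, 1994; Boruvka et al., 2018; Qian et al., 2021).

Yu and Qian (2025) developed two estimators on the odds ratio scale. The first is doubly robust, provided that the moderator $S_t$ contains everything on which randomization depends. The second relies on an association model. Their theory fixes $T$ and excludes designs that pool data across participants, and they list efficiency and sample size planning as future work.

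We ask how far any estimator or design can improve on these results when $T$ is large. We take $S_t$ to be the full history, the choice that satisfies their Simple Randomization condition under every individual-level policy. We assume a constant effect, compact parameter ranges, and finitely valued exogenous covariates. Participants advance through the decision points together.

We study two settings. Under *Unrestricted Memory*, the baseline may depend arbitrarily on the history. A trial of any length is then worth only $O(\log n)$ decision points. We find the exact minimax constant under constant randomization, and a lower bound for all pooled designs that becomes exact as the parameter ranges shrink. Under *Fading Memory*, the influence of a record decays geometrically with its age. We find the minimax exponent for every constant randomization probability. When both parameter ranges contain zero, we also find the best exponent over all designs.

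Our arguments build on earlier work. Omitted covariates attenuate an odds ratio even under randomization (Gail et al., 1984), and logistic structural models lack the robustness of additive and multiplicative ones (Robins and Rotnitzky, 2004). Our estimators are variants of the Mantel–Haenszel (1959) estimator, whose behavior in sparse tables was studied by Breslow (1981). Our random-sign lower bound follows the approach of Robins et al. (2009) and Shen et al. (2020), who obtained the "one quarter" smoothness threshold for independent observations. Zeng et al. (2024) found the rate $K/n^2+1/n$ for a common risk difference across $K\lesssim n^2$ equally likely strata with unknown propensities.

In an MRT, the strata are instead created by earlier treatments and outcomes, so their law depends on both the design and the unknown baseline. Independent strings are known to separate after about $\log n$ divided by the entropy rate (Pittel, 1985). We know of no earlier result that turns this into an exact minimax constant for a treatment effect, or that gives the design-dependent exponents below. Aggarwal (2026) studies logistic models with infinite memory, but for prediction with a linear predictor.

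Section 2 defines the model. Sections 3 and 4 treat the two settings. Section 5 gives an illustration, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 History-Conditional Causal Excursion Odds Ratio

### 2.1 MRT Data Structure

At decision point $t\le T$, participant $i\le n$ produces a *record* $Z_{it}=(A_{it},Y_{it},X_{i,t+1})$. The treatment $A_{it}$ and the proximal outcome $Y_{it}$ are binary. The covariate $X_{i,t+1}$ is drawn, independently of all that precedes it, from a fixed law $\xi$ with full support on a finite set. This set may be a single point. Write $\mathcal Z$ for the set of records, $H_{it}=(Z_{i1},\dots,Z_{i,t-1})$ for the history, and $N=nT$. Participants are always eligible for treatment.

A *design* $D$ draws $(A_{1t},\dots,A_{nt})$ from a known joint law that may depend on all participants' records before $t$. The *constant design* $D_p$ draws all treatments independently with probability $p\in(0,1)$.

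### 2.2 Causal Model

Let $F=\operatorname{expit}$. Given all earlier records and the treatments at $t$, the outcomes at $t$ are independent, with success probabilities

$$F\{r(H_{it})+\beta A_{it}\}. \tag{1}$$

We assume $\beta\in\mathcal B$ and $r(\cdot)\in\Theta$, where $\mathcal B$ and $\Theta$ are fixed compact intervals of positive length. Under the causal assumptions of Yu and Qian (2025), $\beta$ is their causal excursion log odds ratio with $S_t=H_t$ and $\Delta=1$. Their nuisance function $r_t$ is the restriction of $r$ to histories of length $t-1$.

**Remark 1 (Other effect measures).** Under $D_p$, let $\hat\mu_a=N^{-1}\sum_{i,t}1(A_{it}=a)Y_{it}/\Pr(A_{it}=a)$. If the conditional risk difference is a constant $\beta$, then $\hat\mu_1-\hat\mu_0-\beta$ is an average of $N$ bounded martingale differences. The same holds for $\hat\mu_1-e^\beta\hat\mu_0$ under a constant log relative risk $\beta$. With risks bounded away from zero, both effects therefore have estimators with mean squared error $O(1/N)$.

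### 2.2 Minimax Risk and Two Analysis Settings

**Definition 1 (Unrestricted Memory).** $\mathcal R_0$ is the class of all functions $r$ from histories to $\Theta$.

**Definition 2 (Fading Memory).** Fix $L,\gamma>0$. The class $\mathcal R_\gamma$ consists of those $r\in\mathcal R_0$ for which

$$|r(h)-r(h')|\le Le^{-\gamma j}$$

whenever $h$ and $h'$ have equal length and share their last $j\ge0$ records. The time-homogeneous class $\mathcal R_\gamma^{\rm hom}$ imposes this for histories of unequal length as well.

The minimax risk is

$$R(\mathcal R,D)=\inf_{\hat\beta}\ \sup_{r\in\mathcal R,\ \beta\in\mathcal B}\mathbb E(\hat\beta-\beta)^2 .$$

Let $P_{p,\theta,\beta}$ be the law of one record when the treatment probability is $p$ and the baseline log odds is $\theta$. Write $\operatorname{Ent}(p,\theta,\beta)$ for its Shannon entropy. Woolf's (1955) variance for a log odds ratio is

$$\sigma^2(p,\theta,\beta)=\frac1{pF'(\theta+\beta)}+\frac1{(1-p)F'(\theta)},$$

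the sum of the reciprocals of the four cell probabilities of $(A,Y)$.

Logarithms are natural. Estimates are projected onto $\mathcal B$, and an undefined estimate is replaced by a fixed point of $\mathcal B$.

## 3 An Exact Limit Under Unrestricted Memory

Define

$$V(p,\theta,\beta)=\operatorname{Ent}(p,\theta,\beta)\,\sigma^2(p,\theta,\beta),\qquad V_p=\max_{\Theta\times\mathcal B}V(p,\theta,\beta).$$

Under $D_p$, let $\rho=\max(p,1-p)$ and $t_n=\lceil\log n/\log(1/\rho)\rceil$. The following estimator discards everything after decision point $t_n$.

> **Algorithm 1: A weighted Mantel–Haenszel estimator.**
>
> **Step 1.** Set aside $k=\lceil n/\log n\rceil$ participants. For each history $h$ of length less than $t_n$, compute their frequencies $\hat P_h(a,y)$ of the treatment and outcome that follow $h$. Use $1/4$ if none of them has history $h$. Truncate the frequencies below at the smallest cell probability allowed by the model. Set $w_h^{-1}=\hat P_h(1,1)\hat P_h(0,0)\sum_{a,y}\hat P_h(a,y)^{-1}$.
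>
> **Step 2.** Among the remaining participants, let $N_h$ have history $h$, and let $N_h^{ay}$ of these continue with $(a,y)$. With $0/0=0$, set
> $$G=\sum_h w_h\frac{N_h^{11}N_h^{00}}{N_h},\qquad G'=\sum_h w_h\frac{N_h^{10}N_h^{01}}{N_h},\qquad \hat\beta=\log\frac G{G'} .$$

**Theorem 1.** *Assume the model of Section 2, and let $n\to\infty$.*

*(i) For fixed $p$ and any sequence $T\ge t_n$,*
$$n\log n\cdot R(\mathcal R_0,D_p)\to V_p,$$
*and Algorithm 1 attains this limit.*

*(ii) For any sequence $T$,*
$$\liminf\ n\log n\cdot\inf_D R(\mathcal R_0,D)\ \ge\ \max_{\Theta\times\mathcal B}\ \min_{0<p<1}V(p,\theta,\beta)\ >\ 0 .$$

The proof is in Section A.

**Remark 2.** A single $2\times2$ table of size $n$ gives asymptotic variance $\sigma^2/n$. The whole trial is thus worth $\log n/\operatorname{Ent}$ such tables. In the least favorable case, only participants who share a history carry information about $\beta$. Every decision point divides these groups, and the total entropy available for dividing them is $n\log n$. A design can only choose how much information it obtains per unit of entropy.

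**Remark 3.** If $\Theta\times\mathcal B$ shrinks to a point after $n\to\infty$, then $\min_pV_p$ and the bound in (ii) have the same limit. In this local sense, pooled adaptive randomization cannot improve on the best constant design even by a constant factor. The order $1/(n\log n)$ holds however short the fixed interval $\Theta$ is. It also holds on any fixed interval $\mathcal B$ around zero, although the statistic $\hat\mu_1-\hat\mu_0$ detects any effect with $|\beta|\gg N^{-1/2}$. Robustness under the null therefore gives no corresponding guarantee for estimation.

## 4 Minimax Exponents Under Fading Memory

Under Fading Memory, two observations can be compared if their recent records agree.

> **Algorithm 2: Matching on the last $\ell$ records.**
>
> **Step 1.** Cut each trajectory into blocks of $\ell+1$ records. For $\mathcal R_\gamma$, blocks covering the same times form one *round*. For $\mathcal R_\gamma^{\rm hom}$, skip $g=\lceil\log^2N\rceil$ records before each block, and put all blocks in a single round.
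>
> **Step 2.** Within each round, form as many disjoint pairs as possible of blocks whose first $\ell$ records agree, without looking at their final records. Keep the first $s$ pairs. The estimate is undefined if there are fewer.
>
> **Step 3.** Let $G$ count the pairs whose final values of $(A,Y)$ are $\{(1,1),(0,0)\}$. Let $G'$ count those with $\{(1,0),(0,1)\}$. Set $\hat\beta=\log(G/G')$.

Section B specifies $\ell$ and $s$. For $1\le q\le2$, define

$$\Lambda_p(q)=\max_{\Theta\times\mathcal B}\Big\{-\log\sum_{z}P_{p,\theta,\beta}(z)^q\Big\}.$$

This is $q-1$ times the largest Rényi entropy of order $q$. Let $m=n$ for $\mathcal R_\gamma$ and $m=N$ for $\mathcal R^{\rm hom}_\gamma$, and put

$$M(\Lambda)=\max\Big\{n,\ \min_{1\le q\le2}\big(Nm^{q-1}\big)^{4\gamma/\{4\gamma+\Lambda(q)\}}\Big\}.$$

**Theorem 2.** *Assume the model of Section 2, fix $p$, and let $N\to\infty$. Let $\mathcal R=\mathcal R_\gamma$ with $n\ge2$, or $\mathcal R=\mathcal R_\gamma^{\rm hom}$ with $n\ge1$. Then*
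$$R(\mathcal R,D_p)=N^{o(1)}/M(\Lambda_p).$$
*The rate is attained by Algorithm 2 or by using the first decision point alone.*

The proof is in Section B. The number of participants may stay bounded.

**Remark 4 (When is full precision available?).** Let $\overline{\operatorname{Ent}}=\max_{\Theta\times\mathcal B}\operatorname{Ent}(p,\theta,\beta)$. As $q\downarrow1$, the ratio $\Lambda_p(q)/(q-1)$ increases to $\overline{\operatorname{Ent}}$. Hence the risk is $N^{-1+o(1)}$ exactly under the following conditions.

- For $\mathcal R_\gamma^{\rm hom}$ with $T\ge N^\varepsilon$ and fixed $\varepsilon>0$, the condition is $4\gamma\ge\overline{\operatorname{Ent}}$.
- For $\mathcal R_\gamma$ with $T=n^{\tau+o(1)}$ and fixed $\tau>0$, it is $4\gamma\ge(1+\tau)\overline{\operatorname{Ent}}$.

### 4.1 The Best Exponent Over All Designs

Suppose that $0\in\Theta$ and $0\in\mathcal B$. The maximum defining $\Lambda_p$ is then attained at $\theta=\beta=0$, so

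$$\Lambda_p(q)=\Lambda_0(q)-\log\{p^q+(1-p)^q\},\qquad \Lambda_0(q)=(q-1)\log2-\log\sum_x\xi(x)^q. \tag{2}$$

**Theorem 3.** *Let the class and the asymptotics be as in Theorem 2, and suppose that $0\in\Theta$ and $0\in\mathcal B$. Then*
$$\inf_DR(\mathcal R,D)=N^{o(1)}/M(\Lambda_0).$$
*For every $\varepsilon>0$, a sufficiently small fixed $p$ comes within a factor $N^{\varepsilon}$ of this risk for large $N$. Among constant designs, $p=1/2$ minimizes $M(\Lambda_p)$.*

The proof is in Section C.

**Remark 5.** In the setting of Theorem 3, take $\mathcal R_\gamma^{\rm hom}$, bounded $n$, and no covariates. The risk is $N^{-\kappa+o(1)}$, where

$$\kappa=\min\Big\{1,\frac{8\gamma}{4\gamma+\log4}\Big\}\ \text{ for } p=\tfrac12,\qquad \kappa=\min\Big\{1,\frac{8\gamma}{4\gamma+\log2}\Big\}\ \text{ for the best design}.$$

If memory fades by a factor $2^{-1/4}\approx0.84$ per decision point, equal randomization gives $\kappa=2/3$, while rare treatment approaches $\kappa=1$.

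Both formulas have the form $\min\{1,8s/(4s+d)\}$ familiar from Robins et al. (2009), with $\gamma$ in place of smoothness and entropy in place of dimension. For $p\ne1/2$ there is an additional phase with $1<q<2$. In it, the minimizing $q$ is the one for which the law proportional to $P_{p,0,0}^{\,q}$ has entropy $4\gamma$.

## 5 Illustration: The Drink Less Design

The Drink Less trial had $n=349$, $T=30$ and $p=0.6$. The marginal risk difference and relative risk reported by Yu and Qian (2025) correspond to risks of about $0.036$ and $0.126$. Near these values, and without covariates, $\operatorname{Ent}\approx0.96$ and $\log n/\operatorname{Ent}\approx6.1$.

The leading term of Theorem 1 thus values the thirty days at about six, if the target is the history-conditional odds ratio with an unrestricted baseline. This is an asymptotic calculation. It does not concern the marginal and single-moderator analyses reported in that paper.

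## 6 Discussion

For a history-conditional odds ratio, a sample size calculation that scales with $nT$ needs an assumption about the baseline. Theorem 2 gives the decay of memory that such a calculation requires. Theorem 3 shows that the requirement depends on the design, because each randomization also makes later observations harder to match.

Several questions remain. Theorems 2 and 3 leave subpolynomial factors undetermined, and Algorithm 2 uses the class parameters. We have not treated staggered entry, covariates affected by treatment, or moderators between a short summary and the full history.

# Supplementary Material

Constants $c,C>0$ may change from line to line. They may depend on the fixed model parameters and on quantities declared fixed in a proof. They never depend on $n$, $T$, the unknown $(r,\beta)$, or a general design $D$.

## A Proof of Theorem 1

### A.1 Setup and Notations

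Let $N_h$ be the number of participants with history $h$, and $\hat p_h$ the fraction of them treated next. Sums run over $|h|<T$ unless stated otherwise. Let $\mathcal G_t$ be generated by all records before $t$ and all treatments at $t$.

We use the van Trees inequality (Gill and Levit, 1995). Suppose that $b$ has a $C^1$ prior density that vanishes at the ends of an interval and has finite Fisher information $I_0$. If the data follow a smooth model on a fixed finite support, with information $I(b)$, then every estimator has Bayes risk at least $1/\{\sup_bI(b)+I_0\}$.

### A.2 Lemmas

**Lemma 1.** *Fix $\theta_0$ and $\beta_0\neq0$. For $b$ near $\beta_0$, there are densities $\nu_b$, supported in an arbitrarily small common interval around $\theta_0$ and $C^1$ in $(b,\theta)$, such that:*

*(a) $\int F(\theta+ab)\nu_b(\theta)\,d\theta$ does not depend on $b$, for $a=0,1$;*

*(b) $\int\{(\partial_b\nu_b)^2+(\partial_\theta\nu_b)^2\}/\nu_b\le C$.*

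*Proof.* Let $\nu$ be a density proportional to one arch of $\cos^4$, rescaled to the interval. Let $f_a$ be $F(\theta+a\beta_0)$ minus its $\nu$-mean. Consider the densities $\nu(1+\alpha_0f_0+\alpha_1f_1)$ for small $\alpha$.

At $(\alpha,b)=(0,\beta_0)$, the Jacobian in $\alpha$ of the two integrals in (a) is the covariance matrix of $(f_0,f_1)$. It is nonsingular because $F'(\theta+\beta_0)/F'(\theta)$ is strictly monotone. The implicit function theorem gives a smooth $\alpha(b)$ for which (a) holds.

Near $\beta_0$, the factor multiplying $\nu$ lies in $[1/2,3/2]$ and has bounded derivatives. Since $\int(\nu')^2/\nu<\infty$, (b) follows. ∎

**Lemma 2 (Entropy budget).** *For every design and every $(r,\beta)$,*
$$\mathbb E\,\#\{h:N_h\ge2\}\le Cn,\qquad \mathbb E\sum_{h:N_h\ge2}N_h\operatorname{Ent}\{\hat p_h,r(h),\beta\}\le n\log n+Cn .$$
*Under $D_p$, the second bound also holds with $p$ in place of $\hat p_h$.*

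*Proof.* A group with $N_h\ge2$ splits with conditional probability at least $c$, because two given members have different outcomes with at least that probability. Each split increases the number of distinct histories, which never decreases and never exceeds $n$. This proves the first bound.

Let $\widehat{\operatorname{Ent}}_h$ be the empirical entropy of the records following $h$. Then

$$N_h\widehat{\operatorname{Ent}}_h=N_h\log N_h-\sum_zN_{hz}\log N_{hz}.$$

These terms are nonnegative, and their sum telescopes to at most $n\log n$.

For $j$ independent draws from a law $P$ on at most $|\mathcal Z|$ points, the empirical law $\hat P$ satisfies

$$j\operatorname{Ent}(P)-j\,\mathbb E\operatorname{Ent}(\hat P)=j\,\mathbb E\operatorname{KL}(\hat P\|P)\le j\,\mathbb E\chi^2(\hat P\|P)\le|\mathcal Z|.$$

Apply this within each arm and use the chain rule for entropy. For $|h|=t-1$, we obtain

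$$\mathbb E(N_h\widehat{\operatorname{Ent}}_h\mid\mathcal G_t)\ge N_h\operatorname{Ent}\{\hat p_h,r(h),\beta\}-C.$$

Sum over groups with $N_h\ge2$ and use the first bound. Under $D_p$, condition only on the records before $t$, and apply the same argument to whole records. ∎

### A.3 The Lower Bounds

Fix an interior point $(\theta_0,\beta_0)$ of $\Theta\times\mathcal B$ with $\beta_0\ne0$, and fix $\eta\in(0,1)$. Put $J_a=F'(\theta_0+a\beta_0)$. Choose the intervals in Lemma 1 inside $\Theta$ and $\mathcal B$, and so small that on them

$$F'(\theta+ab)\le(1+\eta)J_a,\qquad \operatorname{Ent}(p,\theta,b)\ge(1-\eta)\operatorname{Ent}(p,\theta_0,\beta_0)\quad\text{for all }p\in[0,1].$$

Given $\beta=b$, draw all the values $r(h)$ independently from $\nu_b$. Up to a factor free of $b$, the marginal likelihood is $\prod_h\bar L_h(b)$, where

$$\bar L_h(b)=\int L_h(\theta,\theta+b)\nu_b(\theta)\,d\theta .$$

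Here $L_h$ is the likelihood of the outcomes following $h$, as a function of the log odds in the two arms.

The values $r(h)$ with $|h|=t-1$ are independent of $\mathcal G_t$. Given $\mathcal G_t$, the corresponding scores $s_h=\partial_b\log\bar L_h$ are therefore independent and centered. It follows that $I(b)=\sum_h\mathbb Es_h^2$. By Lemma 1(a), $s_h=0$ whenever $N_h\le1$.

For $N_h\ge2$, let $U_a$ be the sum of $Y-F(\theta+ab)$ over arm $a$ of the group. Subtract $\lambda\int\partial_\theta\{L_h(\theta,\theta+b)\nu_b\}\,d\theta=0$ from $\partial_b\bar L_h$. This shows that, for any $\mathcal G_t$-measurable $\lambda\in[0,1]$, the score $s_h$ is the posterior mean of

$$(1-\lambda)U_1-\lambda U_0+(\partial_b\nu_b-\lambda\partial_\theta\nu_b)/\nu_b .$$

Given $\mathcal G_t$ and $\theta$, the variables $U_0$ and $U_1$ are independent and centered. Jensen's inequality and Lemma 1(b) give

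$$\mathbb E(s_h^2\mid\mathcal G_t)\le(1+\eta)N_h\{(1-\lambda)^2\hat p_hJ_1+\lambda^2(1-\hat p_h)J_0\}+C. \tag{3}$$

The minimum over $\lambda$ of the expression in braces is $1/\sigma^2(\hat p_h,\theta_0,\beta_0)$, read as zero if an arm is empty. This is at most $\operatorname{Ent}(\hat p_h,\theta_0,\beta_0)/v$, where $v=\min_pV(p,\theta_0,\beta_0)$. Lemma 2 now yields

$$I(b)\le\frac{1+\eta}{1-\eta}\cdot\frac{n\log n}{v}+Cn. \tag{4}$$

Under $D_p$, instead use in (3) the fixed $\lambda$ that is optimal for $p$, and average over the treatments. This gives (4) with $v=V(p,\theta_0,\beta_0)$.

Apply the van Trees inequality, let $n\to\infty$ and then $\eta\to0$, and take the supremum over $(\theta_0,\beta_0)$. The function $V$ is positive and continuous, and tends to infinity as $p\to0$ or $1$, uniformly on $\Theta\times\mathcal B$. Hence $\min_pV$ is positive and continuous, and omitting the boundary and $\beta_0=0$ does not change either supremum. This proves (ii) and the lower bound in (i). ∎

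### A.4 Risk of Algorithm 1

In this subsection, $N_h$ refers to the $n'=n-k$ participants of Step 2, and sums run over $|h|<t_n$. Let $\pi(h)$ be the probability of history $h$. Let $P_h$, $\sigma_h^2$ and $\operatorname{Ent}_h$ be the cell probabilities, Woolf variance and record entropy following $h$. Put

$$g_h=P_h(1,1)P_h(0,0)=e^\beta P_h(1,0)P_h(0,1),\qquad w_h^*=\frac1{g_h\sigma_h^2},\qquad e_h=\mathbb E(N_h-1)_+,$$

and let $J=\sum_he_h/\sigma_h^2$. Note that

$$n'\pi(h)-1\le e_h\le n'\pi(h)\min\{1,n'\pi(h)\}.$$

*Step 1: The size of $J$.* Consider the tree $\mathcal T=\{h:\pi(h)>1/n'\}$, as in Tunstall (1967). Its members have length less than $t_n$, since $\pi(h)\le\rho^{|h|}$. Each possible first history outside $\mathcal T$ has probability between $c/n'$ and $1/n'$. Thus $|\mathcal T|\le Cn$, and this exit history has entropy at least $\log n'$. By the chain rule, its entropy equals $\sum_{h\in\mathcal T}\pi(h)\operatorname{Ent}_h$. Therefore

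$$J\ge V_p^{-1}\sum_{h\in\mathcal T}\{n'\pi(h)-1\}\operatorname{Ent}_h\ge V_p^{-1}n\log n-Cn. \tag{5}$$

*Step 2: The weights.* Both $w_h$ and $w_h^*$ lie in $[c,C]$. The weight is a Lipschitz function of the truncated frequencies, so $\mathbb E|w_h-w_h^*|\le C\min[1,\{k\pi(h)\}^{-1/2}]$. Hence $W=\sum_he_h|w_h-w_h^*|$ satisfies

$$\mathbb EW\le Cn\,\mathbb E\sum_{t\le t_n}\min\{1,n'\pi(H_t)\}\min[1,\{k\pi(H_t)\}^{-1/2}]\le Cn\log\log n. \tag{6}$$

For the last inequality, note that $\pi(H_{t+1})\le\rho\,\pi(H_t)$. The terms with $\pi(H_t)>1/k$ or $\pi(H_t)<1/n'$ are dominated by geometric series, and there are $O(\log\log n)$ other terms.

*Step 3: Moments.* Condition on the participants set aside, and write $\mathbb E'$ for the conditional expectation. Put $U=G-e^\beta G'$. Given the past, the records following $h$ are independent and identically distributed.

The statistic $N_h^{11}N_h^{00}-e^\beta N_h^{10}N_h^{01}$ is a sum, over pairs of these records, of a bounded centered kernel. Given one record with values $(a,y)$, the kernel has mean $\pm g_h/P_h(a,y)$. This projection has variance $g_h^2\sigma_h^2$. After division by $N_h$, the statistic therefore has conditional variance at most

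$$(N_h-1)_+\,g_h^2\sigma_h^2+C\,1(N_h\ge2).$$

Terms for different histories are orthogonal. With Lemma 2, we obtain

$$\mathbb E'U^2\le J+C(W+n),\qquad \mathbb E'G=e^\beta\mathbb E'G'=\sum_hw_hg_he_h\ge\max(J-CW,\ cJ).$$

Since $W+n\le CJ$ for large $n$, it follows that

$$\frac{\mathbb E'U^2}{(\mathbb E'G)^2}\le\frac1J\Big\{1+\frac{C(W+n)}J\Big\}. \tag{7}$$

*Step 4: Linearization.* Replacing one participant changes $G$ and $G'$ by at most $Ct_n$, whereas their means are at least $cn\log n$. By the bounded differences inequality, $G$ and $e^\beta G'$ both lie within a factor $1\pm n^{-1/4}$ of $\mathbb E'G$, except with probability at most $4e^{-c\sqrt n}$. On that event,

$$|\hat\beta-\beta|\le\{1+o(1)\}\,|U|/\mathbb E'G.$$

Off that event the error is bounded. Combining (5)–(7) gives $\mathbb E(\hat\beta-\beta)^2\le\{V_p+o(1)\}/(n\log n)$, uniformly in $(r,\beta)$. ∎

## B Proof of Theorem 2

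### B.1 A Lower Bound Lemma

Order the records by time and then by participant. The next lemma is also used in Section C.

**Lemma 3.** *Let $\mathcal R$ be either Fading Memory class. Fix $\varepsilon\in(0,1]$ and an interior point $(\theta_0,\beta_0)$ of $\Theta\times\mathcal B$ with $\beta_0\ne0$. Put $\eta=\gamma\varepsilon/3$. Fix a map $\phi$ on $\mathcal Z$ and a probability law $Q$ on its range.*

*Let $\mathbb P_0$ be the law of the data under a design $D$ with $r\equiv\theta_0$ and $\beta=\beta_0$. Suppose that, under $\mathbb P_0$, the conditional law of each $\phi(Z_{it})$ given all preceding records is at most $e^\eta Q$. Then, for large $N$ and uniformly in $q\in[1,2]$,*
$$R(\mathcal R,D)\ge cN^{-\varepsilon}/M_q,$$
*where $M_q=\max\{n,(Nm^{q-1})^{4\gamma/(4\gamma+\lambda)}\}$ and $\lambda=-\log\sum_xQ(x)^q$.*

*Proof.* Let
$$\ell=\Big\lceil\frac{\log M_q+\varepsilon\log N}{4\gamma}\Big\rceil,\qquad \delta=\frac L2e^{-\gamma\ell}.$$
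Then $\delta\to0$. Since $M_q\le N^2$, we also have $\ell\le1+3\log N/(4\gamma)$.

*Step 1: The alternative.* Put $F_\delta(y)=\{F(y+\delta)+F(y-\delta)\}/2$. Define $\theta_1$ and $\beta_1$ by

$$F_\delta(\theta_1+a\beta_1)=F(\theta_0+a\beta_0),\qquad a=0,1. \tag{8}$$

Taylor expansion gives $F_\delta^{-1}\{F(y)\}=y+\delta^2\{F(y)-1/2\}+O(\delta^4)$. Hence $|\theta_1-\theta_0|\le C\delta^2$ and $c\delta^2\le|\beta_1-\beta_0|\le C\delta^2$.

For $|h|\ge\ell$, the *word* $\omega$ of $h$ consists of the $\phi$-values of its last $\ell$ records. Write $Q(\omega)$ for its product probability. The *cell* of $h$ is $(|h|,\omega)$ for $\mathcal R_\gamma$, and $\omega$ for $\mathcal R_\gamma^{\rm hom}$. Each word has at most $N/m$ cells, and each cell has at most $m$ possible visits. Call a cell *light* if $mQ(\omega)\le1$.

Give each light cell an independent uniform sign. Set $r(h)=\theta_1\pm\delta$ on light cells according to the sign, and $r(h)=\theta_1$ on all other histories. Every such $r$ belongs to $\mathcal R$, because it is constant on cells and its oscillation is at most $Le^{-\gamma\ell}$. Let $\mathbb P_1$ be the resulting mixture with $\beta=\beta_1$.

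*Step 2: The divergence.* Apply the chain rule to $\operatorname{KL}(\mathbb P_0\|\mathbb P_1)$. Treatments and covariates contribute nothing. An outcome outside the light cells contributes at most $C\delta^4$.

Consider a light cell that has been visited $j$ times already. The likelihood factorizes over cells, and each visit changes the posterior log odds of the sign by at most $2\delta$. The posterior mean of the sign is therefore at most $j\delta$ in absolute value. By (8), the two predictive probabilities differ by at most $Cj\delta^2$, so this outcome contributes at most $Cj^2\delta^4$.

Write $K$ for the total number of visits to a cell, and $K_0$ for the number of observations outside the light cells. Then

$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le C\delta^4\,\mathbb E_0\Big\{K_0+\sum_{\rm light}K^2(K-1)\Big\}. \tag{9}$$

*Step 3: Counting visits.* Any specification of at most $3\ell$ letters at distinct positions has $\mathbb P_0$-probability at most $e^{3\eta\ell}$ times its product probability under $Q$. In particular,

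$$\mathbb E_0K_0\le n\ell+e^{3\eta\ell}N\sum_{\omega:\,mQ(\omega)>1}Q(\omega)\le n\ell+e^{3\eta\ell}Nm^{q-1}e^{-\lambda\ell}.$$

For a light cell, let $K'$ be the largest number of its visits whose windows of $\ell$ records are pairwise disjoint. Greedy selection gives $K\le\ell K'$. If $K'\ge2$, then $K^3\le2\ell^3K'^2(K'-1)$. Counting ordered pairs and triples of disjoint windows gives

$$\mathbb E_0\{K'^2(K'-1)\}\le e^{3\eta\ell}\big[\{mQ(\omega)\}^3+2\{mQ(\omega)\}^2\big]\le3e^{3\eta\ell}\{mQ(\omega)\}^q .$$

Cells with $K'\ge2$ thus contribute at most $6\ell^3e^{3\eta\ell}Nm^{q-1}e^{-\lambda\ell}$ to the expectation in (9).

The remaining case is $K'=1$ and $2\le K\le\ell$. It arises only for $\mathcal R^{\rm hom}_\gamma$, where $m=N$. Two visits by one participant then overlap at some lag $j<\ell$. The word $\omega$ has period $j$, so it is determined by its last $j$ letters $\omega'$. The two windows together spell $\omega\omega'$.

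At a given position, this has probability at most $e^{3\eta\ell}Q(\omega)Q(\omega')\le e^{3\eta\ell}Q(\omega')/N$. Summing over positions, $\omega'$ and $j$ bounds the expected number of such cells by $\ell e^{3\eta\ell}$. Each contributes at most $\ell^3$.

*Step 4: Conclusion.* By the choice of $\ell$ and $\eta$,

$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le C\ell^4e^{3\eta\ell}e^{-4\gamma\ell}\big(n+Nm^{q-1}e^{-\lambda\ell}\big)\le C\ell^4N^{-\varepsilon/4}\to0 .$$

Le Cam's two-hypothesis bound gives $R(\mathcal R,D)\ge c(\beta_1-\beta_0)^2\ge cN^{-\varepsilon}/M_q$. ∎

### B.2 Upper Bound Lemmas

The design is $D_p$ throughout this subsection. The first lemma uses the variational form of a random coding exponent (see Csiszár and Körner, 2011). It allows the baseline to vary arbitrarily along a word.

**Lemma 4.** *Let $\pi$ be a law on $\mathcal Z^\ell$ whose one-step conditional laws all have the form $P_{p,\theta,\beta}$ with $(\theta,\beta)\in\Theta\times\mathcal B$. For $k\ge1$,*
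$$\sum_\omega\min[k\pi(\omega),\{k\pi(\omega)\}^2]\ \ge\ e^{-C\sqrt\ell}\min_{1\le q\le2}k^qe^{-\ell\Lambda_p(q)}.$$

*Proof.* The case $\ell=0$ is immediate. Otherwise put $\tau=(\log k)/\ell$ and $E^*=\max_{q\in[1,2]}\{\Lambda_p(q)-(q-1)\tau\}$. For a one-step law $P$, the convex–concave minimax theorem gives

$$\begin{aligned}\min_Q\big[\operatorname{KL}(Q\|P)+(-\mathbb E_Q\log P-\tau)_+\big]&=\max_{0\le u\le1}\min_Q\big[\operatorname{KL}(Q\|P)-u\,\mathbb E_Q\log P-u\tau\big]\\&=\max_{0\le u\le1}\Big\{-\log\sum_zP(z)^{1+u}-u\tau\Big\}\le E^*.\end{aligned}$$

Build a law $\tilde\pi$ on words by using a minimizing $Q$ at each step. Under $\tilde\pi$, the variable $-\log\pi(\omega)$ is the sum of its one-step conditional means and a martingale with bounded increments. The chain rule and subadditivity of the positive part give

$$\operatorname{KL}(\tilde\pi\|\pi)+\mathbb E_{\tilde\pi}\{-\log\pi(\omega)-\ell\tau\}_+\le\ell E^*+C\sqrt\ell .$$

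The sum in the lemma is at least $k\,\mathbb E_{\tilde\pi}[(\pi/\tilde\pi)\exp\{-(-\log\pi-\ell\tau)_+\}]$. By Jensen's inequality, this is at least $k\exp(-\ell E^*-C\sqrt\ell)$, which is the stated bound. ∎

**Lemma 5.** *Suppose that $k\ge2$ participants each supply a block in $B$ rounds, at common, disjoint, deterministic times. Put*
$$\mu=c\,e^{-C\sqrt\ell}\min_{1\le q\le2}k^qe^{-\ell\Lambda_p(q)},\qquad s=\lfloor B\mu/4\rfloor,$$
*for suitable constants. Over $\mathcal R_\gamma$, Steps 2 and 3 of Algorithm 2 have risk at most $C\{e^{-4\gamma\ell}+1/(B\mu)\}$.*

*Proof.* We may assume $B\mu\ge4$, since the risk is bounded.

*The number of pairs.* Condition on the past before round $j$. The words formed by the first $\ell$ records of the blocks are independent, with laws $\pi_1,\dots,\pi_k$. One-step log probabilities are 1-Lipschitz in $r$, so Fading Memory gives

$$\pi_i(\omega)\ge e^{-L/(1-e^{-\gamma})}\pi_1(\omega).$$

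Let $K_\omega$ count the occurrences of $\omega$, and put $S_j=\sum_\omega(K_\omega-1)_+$. The round supplies at least $S_j/2$ pairs. For $k\ge2$, a $\operatorname{Bin}(k,u)$ variable $K$ satisfies $\mathbb E(K-1)_+\ge c\min\{ku,(ku)^2\}$. By stochastic domination and Lemma 4, the conditional mean $\mu_j$ of $S_j$ is at least $\mu$.

Deleting a block reduces $S_j$ by one if its word is repeated, and otherwise leaves it unchanged. At most $2S_j$ blocks have repeated words. The Efron–Stein inequality bounds the variance by the expected sum of these squared changes, so the conditional variance of $S_j$ is at most $2\mu_j$.

It follows that $\sum_j(\mu/\mu_j)S_j$ has mean $B\mu$ and variance at most $2B\mu$. By Chebyshev's inequality, there are fewer than $s$ pairs with probability at most $8/(B\mu)$.

*Bias and variance.* Condition on the past just before the final records of a pair. Let $u_1,u_2$ be the two untreated risks and $v_1,v_2$ the two treated risks. Since $v_i(1-u_i)=e^\beta u_i(1-v_i)$, the pair's expected contribution to $G-e^\beta G'$ is

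$$p(1-p)(1-e^\beta)(u_1-u_2)(v_1-v_2)=O(e^{-2\gamma\ell}).$$

Let $\bar G$ and $\bar G'$ be the sums of the conditional means of the contributions to $G$ and $G'$ over the retained pairs. By martingale orthogonality, $\mathbb E(G-\bar G)^2\le s$ and $\mathbb E(G'-\bar G')^2\le s$.

When $s$ pairs are available, $\bar G,\bar G'\ge cs$ and $|\bar G-e^\beta\bar G'|\le Cse^{-2\gamma\ell}$. Since $\mathcal B$ is bounded,

$$|\hat\beta-\beta|\le C\big(|G-\bar G|+|G'-\bar G'|\big)/s+Ce^{-2\gamma\ell}.$$

Square and take expectations. ∎

**Lemma 6.** *Let $r\in\mathcal R_\gamma^{\rm hom}$. Continue two trajectories from any two histories and discard the next $g$ records. The laws of the following blocks differ by at most $Ce^{-cg}$ in total variation.*

*Proof.* We use the coupling of Bressaud et al. (1999), which couples the next records maximally at each step. After $j$ consecutive agreements, a disagreement has probability at most $\min(1-c,Le^{-\gamma j})$.

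From the start, or from any disagreement, let $\zeta$ be the waiting time to the next disagreement. Conditionally on the past, $\Pr(\zeta=\infty)\ge c_1>0$ and $\Pr(\zeta=j+1)\le Le^{-\gamma j}$. For a small fixed $u>0$, it follows that $\mathbb E\{e^{u\zeta}1(\zeta<\infty)\}\le1-c_1/2$. Summing over successive disagreements gives

$$\sum_te^{ut}\Pr(\text{disagreement at step }t)\le2/c_1 .$$

The probability of any disagreement after step $g$ is thus at most $2e^{-ug}/c_1$. ∎

### B.3 The Minimax Exponent

*Lower bound.* Fix $\varepsilon\in(0,1]$. By uniform continuity, there is a finite set of interior points $(\theta_0,\beta_0)$ with $\beta_0\ne0$ such that, for every $q\in[1,2]$, one of them satisfies

$$-\log\sum_zP_{p,\theta_0,\beta_0}(z)^q\ge\Lambda_p(q)-2\gamma\varepsilon.$$

Apply Lemma 3 with the $q$ that attains the minimum in $M(\Lambda_p)$, with $\phi$ the identity, and with $Q=P_{p,\theta_0,\beta_0}$. The map $\lambda\mapsto4\gamma/(4\gamma+\lambda)$ is $1/(4\gamma)$-Lipschitz on $[0,\infty)$, and $Nm^{q-1}\le N^2$. Hence $M_q\le N^\varepsilon M(\Lambda_p)$, and so $R\ge cN^{-2\varepsilon}/M(\Lambda_p)$.

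*Upper bound.* At the first decision point all histories are empty, and the sample log odds ratio has risk at most $C/n$. Since $M(\Lambda_p)\le N$, this suffices when $T\le\log^3N$. Otherwise take

$$\ell=\Big\lfloor\min_{1\le q\le2}\frac{\log(Nm^{q-1})}{4\gamma+\Lambda_p(q)}\Big\rfloor\le\frac{\log N}{4\gamma}.$$

Then $Nm^{q-1}e^{-\ell\Lambda_p(q)}\ge e^{4\gamma\ell}$ for every $q\in[1,2]$.

For $\mathcal R_\gamma$, apply Lemma 5 with $k=n$ and $B=\lfloor T/(\ell+1)\rfloor$.

For $\mathcal R_\gamma^{\rm hom}$, there are $k=n\lfloor T/(g+\ell+1)\rfloor=N^{1-o(1)}$ blocks. Apply Lemma 6 to each in turn, comparing its past with the empty history. Their joint law is then within $Cke^{-cg}=o(1/N)$ in total variation of the law of the first blocks of $k$ independent participants. The loss is bounded, so Lemma 5 applies with $B=1$, up to an additive $o(1/N)$.

In both cases $B\mu\ge N^{-o(1)}e^{4\gamma\ell}$, and the risk is at most $N^{o(1)}e^{-4\gamma\ell}$. The smaller of this bound and $C/n$ is $N^{o(1)}/M(\Lambda_p)$. ∎

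## C Proof of Theorem 3

Fix $\varepsilon\in(0,1]$, and choose an interior point with $\beta_0\ne0$ and $|\theta_0|+|\beta_0|\le\eta=\gamma\varepsilon/3$. Let $\phi(a,y,x)=(y,x)$ and $Q(y,x)=\xi(x)/2$.

Under $\mathbb P_0$, each outcome value has conditional probability at most $e^\eta/2$, whichever treatment is assigned. The hypothesis of Lemma 3 therefore holds for every design, with $\lambda=\Lambda_0(q)$. Its constants do not depend on the design, so

$$\inf_DR(\mathcal R,D)\ge cN^{-\varepsilon}/M(\Lambda_0).$$

By (2), $0\le\Lambda_p(q)-\Lambda_0(q)\le-2\log(1-p)$ on $[1,2]$. For small fixed $p$, this gives $M(\Lambda_p)\ge N^{-\varepsilon/2}M(\Lambda_0)$, and Theorem 2 supplies the matching upper bound.

Finally, $p^q+(1-p)^q$ is smallest at $p=1/2$ for every $q\in[1,2]$. This choice maximizes $\Lambda_p$ pointwise, and so minimizes $M(\Lambda_p)$. ∎
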